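# The Exact Limits of Learning Linear-Quadratic Regulators: A Sharp Threshold in the Number of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotics of the local minimax excess cost of learning a linear-quadratic regulator from $N$ energy-bounded offline experiments of length $T$. Lee et al. (2023) bounded this quantity below by a multiple of $1/(NT)$. We show that it has a sharp threshold $N_\star$, given by a ratio of closed-loop growth rates to Kullback–Leibler rates. For $N<N_\star$, the excess cost converges as $T\to\infty$ to a positive constant, which we identify. For $N>N_\star$, it decays as $1/(NT)$, and we identify the leading constant. This constant can exceed the usual Hessian–Fisher information constant by an arbitrarily large factor. The usual constant is exact when $N\to\infty$, or when nonlinear feedback is allowed. For a chain of stable first-order systems, a finite-data bound shows that the excess cost stays exponentially large in the dimension, however large $T$ is, unless $N$ is exponentially large too.

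## 1 Introduction

Experiments on physical systems are expensive, so it matters how many are needed to learn a controller. The linear-quadratic regulator (LQR) is the standard setting in which to ask this question. In its offline version, a learner collects trajectories and then commits to a controller.

Lee et al. (2023) proved that the expected excess cost of offline LQR is at least a system-dependent constant divided by the number of samples. Their argument measures the cost of small estimation errors. An expected cost also includes rare, large errors. The probability of mistaking one system for another decays exponentially in the amount of data, but the cost of a destabilizing gain grows exponentially in the horizon. We show that the competition between these exponents changes the answer, and that the two sources of error together determine it exactly.

**Notation:** We write $\rho(\cdot)$ for the spectral radius and $\|x\|_P^2=x^*Px$. A matrix is stable if its spectral radius is below one. A matrix $S$ of size $d_x+d_u$ has blocks $S_{xx},S_{xu},S_{ux},S_{uu}$, and $\operatorname{pow}(S):=\operatorname{tr}S_{uu}$. Throughout, $n:=NT$. Constants $C$ may change from line to line and do not depend on $N$, $T$ or the true parameter.

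**Problem Formulation.** We use the model of Lee et al. (2023). The system is
$$X_{t+1}=A(\vartheta)X_t+B(\vartheta)U_t+W_t,\qquad X_0=0,$$
with $W_t$ i.i.d. $\mathcal N(0,\Sigma_W)$. The unknown parameter lies in $\mathcal B=\{\vartheta:\|\vartheta-\theta\|\le\varepsilon\}$, where $\varepsilon>0$. The stage cost is $\|x\|_Q^2+\|u\|_R^2$, and a gain $F$ is given.

**Assumption 1.** The maps $A,B$ are continuously differentiable near $\mathcal B$, and $\Sigma_W\succ0$, $R\succ0$, $Q\succeq0$. For every $\vartheta\in\mathcal B$, the matrix $A_F(\vartheta):=A(\vartheta)+B(\vartheta)F$ is stable and $(A(\vartheta),Q^{1/2})$ is detectable.

Let $P(\vartheta)$ be the stabilizing Riccati solution. Set
$$\Psi=B^\top PB+R,\qquad K(\vartheta)=-\Psi^{-1}B^\top PA,\qquad A_{cl}=A+BK(\vartheta).$$
These are continuously differentiable near $\mathcal B$. Under the optimal gain, $X_t$ has covariance $\Sigma_t=\sum_{k<t}A_{cl}^k\Sigma_W(A_{cl}^k)^\top$, with limit $\Sigma_X$.

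A *learner* observes $N$ trajectories $(X_{t,m},U_{t,m})_{t=0}^{T-1}$ with $U_{t,m}=FX_{t,m}+\tilde U_{t,m}$. The exploratory input may depend on all earlier observations and on private randomization. For a fixed $\sigma>0$, it must satisfy
$$\sum_{m,t}\mathbf E_\vartheta\|\tilde U_{t,m}\|^2\le\sigma^2NT\qquad\text{for all }\vartheta\in\mathcal B.\tag{1}$$
The learner then selects a feedback law $U_t=\pi(X_t)$, which is evaluated on a fresh rollout of length $T$ with terminal weight $P(\vartheta)$. By completion of squares (Lee et al., 2023, Section 1), its time-averaged excess cost is
$$\mathsf{EC}_T(\vartheta)=\frac1T\sum_{t=0}^{T-1}\mathbf E_\vartheta\|U_t-K(\vartheta)X_t\|^2_{\Psi(\vartheta)},$$
where the expectation includes the offline data. We study
$$\mathcal{EC}^{\mathsf{lin}}_{N,T}:=\inf\ \sup_{\vartheta\in\mathcal B}\mathsf{EC}_T(\vartheta).$$
The infimum is over all exploration rules satisfying (1) and all ways of selecting a linear law $\pi(x)=\hat Kx$. Allowing every measurable law $\pi$ defines $\mathcal{EC}^{\mathsf{all}}_{N,T}$.

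To identify leading constants we need one more condition. It holds, for example, when all entries of $A$ and $B$ are unknown.

**Assumption 2.** The map $\vartheta\mapsto(A(\vartheta),B(\vartheta))$ is injective on $\mathcal B$ and has an injective derivative there.

### 1.1 Contributions

The main theorem of Lee et al. (2023) has the form $\mathcal{EC}^{\mathsf{lin}}_{N,T}\ge G/(8NT\bar L)$. Here $G$ measures the sensitivity of the optimal gain, and $\bar L$ bounds the Fisher information per sample. We obtain exact limits for the same quantity. Theorem 2.2 is the formal statement.

**Theorem 1.1 (Main result, informal).** *There are constants $N_\star,\Phi_N,\kappa_N$, given by explicit optimization problems, such that as $T\to\infty$,*
$$\mathcal{EC}^{\mathsf{lin}}_{N,T}\to\Phi_N>0\quad\text{if }N<N_\star,\qquad\quad NT\,\mathcal{EC}^{\mathsf{lin}}_{N,T}\to\kappa_N\quad\text{if }N>N_\star .$$

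- Below the threshold, the lower bound improves from order $1/T$ to order one. Theorem 2.1 gives a finite-data version.
- Above the threshold, $\kappa_N$ lies between the usual experiment-design constant $\kappa_\infty$ and $\kappa_\infty N/(N-N_\star)$. An example attains the second expression up to a constant factor.
- Nonlinear feedback attains $\kappa_\infty$ for every $N$. Below the threshold it therefore beats every linear learner by a factor of order at least $T$.
- For the chain system of Lee et al., the threshold is exponential in the dimension, already on a ball of exponentially small radius.

The threshold concerns expected cost and does not conflict with high-probability guarantees. For a fixed system, $N_\star=0$ once $\varepsilon$ is small enough. In that case our contribution is the exact constant over all adaptive experiments.

### 1.2 Related Work

**System Identification.** Jedra and Proutiere (2019) use changes of measure to bound the complexity of identification. Tsiamis et al. (2022) and Zeng et al. (2023) use two-system arguments to show that stabilization with a given probability can require exponentially many samples. A long enough trajectory overcomes those bounds. The obstruction here persists as $T\to\infty$, although a stabilizing gain is known.

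**Learning Controllers Offline.** Wagenmaker et al. (2021) showed that the trace of a cost Hessian times an inverse Fisher information governs the local problem, and matched it up to constant factors by adaptive experiment design. The form of $\kappa_\infty$ comes from their work. Their upper bounds, like those of Fujinami et al. (2025), hold with high probability. Lee et al. (2026) extend the lower bound to partial observations and come within a factor of two of the nominal certainty-equivalent value. They fix the exploration policy and admit only controllers that uniformly stabilize the nominal plant. He et al. (2026) derive average-risk bounds for quadratic losses from the Cramér–Rao inequality. To our knowledge, the threshold, the positive limit and the constrained constant $\kappa_N$ are new.

**Online Learning and Control.** Ziemann and Sandberg (2022) apply Van Trees' inequality to online LQR, and we use it too (see Gill and Levit, 1995). Several other ideas are borrowed. Our information constraints resemble those of Graves and Lai (1997). Sahai and Mitter (2006) compare error exponents with growth rates in control over noisy channels. Van Parys et al. (2021) show that exponential error requirements lead to robustness over relative-entropy neighborhoods. Our learners use the covariance parametrization of feedback (as in Cohen et al., 2018), the split likelihood ratio of Wasserman et al. (2020), and a fallback switch in the manner of Lu and Mo (2022).

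## 2 Excess Cost Lower Bound

Assumption 1 is in force from now on. We first quantify the cost of a destabilizing gain, and then the information available for avoiding one.

A fixed gain $K$ has excess cost
$$c_T(K,\vartheta)=\frac1T\sum_{t=1}^{T-1}\sum_{k=0}^{t-1}\big\|\Psi^{1/2}(K-K(\vartheta))(A+BK)^k\Sigma_W^{1/2}\big\|_F^2.\tag{2}$$
This is nondecreasing in $T$. Denote its limit by $c(K,\vartheta)\in[0,\infty]$. The terms with $k=0$ give, for $T\ge2$,
$$c_T(K,\vartheta)\ge\tfrac12\lambda_{\min}(R)\lambda_{\min}(\Sigma_W)\|K-K(\vartheta)\|_F^2.\tag{3}$$
Define the growth rate, a continuous function, by
$$g(K,\vartheta):=2\log\max\{1,\rho(A(\vartheta)+B(\vartheta)K)\}.$$

**Lemma 2.1.** *There is $q>0$ such that, for all $T\ge2$, $\vartheta\in\mathcal B$ and $K$ with $\rho(A+BK)\ge1$,*
$$c_T(K,\vartheta)\ge q\max\Big\{\frac{T-1}2,\ \frac{e^{(T-2)g(K,\vartheta)}}T\Big\}.$$
*If $Q\succ0$, one may take $q=\lambda_{\min}(Q)\lambda_{\min}(\Sigma_W)$.*

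*Proof.* Let $(A+BK)v=\lambda v$ with $\|v\|=1$ and $|\lambda|=\rho(A+BK)$. Put $u=Kv$. The Riccati equation gives
$$\|u-K(\vartheta)v\|_\Psi^2=\|v\|_Q^2+\|u\|_R^2+(|\lambda|^2-1)\|v\|_P^2\ge\|v\|_Q^2+\|u\|_R^2.$$
The right side has a uniform lower bound $q_0>0$. Otherwise a convergent subsequence with $u\to0$ would produce $\vartheta\in\mathcal B$ and a unit vector $v$ with $Av=\lambda v$, $|\lambda|\ge1$ and $Qv=0$, contradicting detectability. Each summand in (2) is thus at least $q_0\lambda_{\min}(\Sigma_W)|\lambda|^{2k}$. ∎

Index the $N(T-1)$ observed transitions chronologically by $s$. With $Z_s=(X_s,\tilde U_s)$ and $M(\vartheta)=[A_F(\vartheta)\ \ B(\vartheta)]$, the next state is $X_s^+=MZ_s+W_s$. Write $M'=M(\vartheta')$ and define
$$\hat S=\frac1n\sum_sZ_sZ_s^\top,\qquad\hat\Xi=\frac1n\sum_sW_sZ_s^\top,\qquad\bar S(\vartheta)=\mathbf E_\vartheta\hat S,$$
$$D_S(\vartheta,\vartheta')=\tfrac12\operatorname{tr}\big(\Sigma_W^{-1}(M'-M)S(M'-M)^\top\big).$$
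The stationary designs, and those within budget, are
$$\mathcal S(\vartheta)=\{S\succeq0:S_{xx}=MSM^\top+\Sigma_W\},\qquad\mathcal S_\sigma(\vartheta)=\{S\in\mathcal S(\vartheta):\operatorname{pow}(S)\le\sigma^2\}.$$

**Lemma 2.2.** *For every learner, with $W_s=X_s^+-M(\vartheta)Z_s$,*
$$\log\frac{d\mathbf P_\vartheta}{d\mathbf P_{\vartheta'}}=nD_{\hat S}(\vartheta,\vartheta')-n\operatorname{tr}\big(\Sigma_W^{-1}(M'-M)\hat\Xi^\top\big),\tag{4}$$
*and $\mathrm{KL}(\mathbf P_\vartheta\|\mathbf P_{\vartheta'})=nD_{\bar S(\vartheta)}(\vartheta,\vartheta')$. The matrix $S=\bar S(\vartheta)$ has $\operatorname{pow}(S)\le\sigma^2$ and satisfies*
$$S_{xx}\preceq MSM^\top+\Sigma_W.\tag{5}$$
*Every $S\succeq0$ satisfying (5) has $\operatorname{tr}S\le C(1+\operatorname{pow}(S))$. Moreover, $S\preceq S^+$ for some $S^+\in\mathcal S(\vartheta)$ of the same power.*

*Proof.* Given the private randomization, the inputs are functions of the states, and the states have density equal to the product of the Gaussian transition densities. This gives (4). Second moments are finite by (1), and $\mathbf E_\vartheta\hat\Xi=0$, which gives the divergence.

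Since each experiment starts at zero,
$$\hat S_{xx}\preceq\frac1n\sum_sX_s^+(X_s^+)^\top=M\hat SM^\top+M\hat\Xi^\top+\hat\Xi M^\top+\frac1n\sum_sW_sW_s^\top.\tag{6}$$
Taking expectations gives (5).

Let $\Pi$ solve $A_F^\top\Pi A_F-\Pi+I=0$. Taking the trace of (5) against $\Pi$ gives $\operatorname{tr}S_{xx}\le C(\|S_{ux}\|_F+\operatorname{pow}(S)+1)$. The trace bound follows because $\|S_{ux}\|_F^2\le\operatorname{tr}(S_{xx})\operatorname{pow}(S)$. Finally, let $Y\succeq0$ be the slack in (5), and take $S^+=S+\operatorname{diag}(\sum_{k\ge0}A_F^kY(A_F^k)^\top,0)$. ∎

In particular, $\mathcal S_\sigma(\vartheta)$ is compact and convex. The two lemmas yield our finite-data bound.

**Theorem 2.1.** *Let $T\ge2$, $\vartheta,\vartheta'\in\mathcal B$ and $a,\gamma>0$. Suppose that $c_T(K,\vartheta)<a$ implies $g(K,\vartheta')\ge\gamma$, and that $\ell:=(T-2)\gamma-\log(aT/q)>0$. Then, for every $N$,*
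$$\mathcal{EC}^{\mathsf{lin}}_{N,T}\ge a\Big(1-\frac{NT\bar D+\log2}{\ell}\Big),\qquad\bar D:=\max_{S\in\mathcal S_\sigma(\vartheta)}D_S(\vartheta,\vartheta').$$

*Proof.* We show that a linear learner with worst-case excess cost $\mathsf r$ satisfies
$$nD_{\bar S(\vartheta)}(\vartheta,\vartheta')+\log2\ge(1-\mathsf r/a)\,\ell.\tag{7}$$
This is trivial if $\mathsf r>a$. Otherwise let $\mathcal A=\{c_T(\hat K,\vartheta)<a\}$. Markov's inequality gives $\mathbf P_\vartheta(\mathcal A)\ge1-\mathsf r/a$. Lemma 2.1 and $\mathsf r\le a$ give $\mathbf P_{\vartheta'}(\mathcal A)\le e^{-\ell}$. By data processing,
$$\mathrm{KL}(\mathbf P_\vartheta\|\mathbf P_{\vartheta'})\ge\mathbf P_\vartheta(\mathcal A)\log\frac1{\mathbf P_{\vartheta'}(\mathcal A)}-\log2.$$
This proves (7). Lemma 2.2 gives $D_{\bar S(\vartheta)}\le\bar D$. ∎

If $0<\gamma<g(K(\vartheta),\vartheta')$, then by (3) the hypothesis holds with $a$ independent of $T$. The bound then tends to $a(1-N\bar D/\gamma)$, which is positive when $N<\gamma/\bar D$. To make it exact, we consider all alternatives $\vartheta'$ at once.

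**Definition 2.1.** For $\nu\ge0$, a design $S\in\mathcal S(\vartheta)$ *$\nu$-certifies* a gain $K$ at $\vartheta$ if
$$g(K,\vartheta')\le\nu D_S(\vartheta,\vartheta')\qquad\text{for all }\vartheta'\in\mathcal B.$$

The threshold is the least $\nu$ for which every optimal gain can be certified within budget. With $0/0:=0$,
$$N_\star:=\sup_{\vartheta\in\mathcal B}\ \min_{S\in\mathcal S_\sigma(\vartheta)}\ \sup_{\vartheta'\in\mathcal B}\frac{g(K(\vartheta),\vartheta')}{D_S(\vartheta,\vartheta')}.$$

Below the threshold, the learner must settle for a more robust gain. Let $\varphi_N(\vartheta)$ be the infimum of $\mathbf E\,c(K,\vartheta)$ over random pairs $(K,S)$ such that $\mathbf E\operatorname{pow}(S)\le\sigma^2$ and $S$ almost surely $N$-certifies $K$ at $\vartheta$. Randomization appears because (1) is a constraint in expectation. Set
$$\Phi_N:=\sup_{\vartheta\in\mathcal B}\varphi_N(\vartheta).$$

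Above the threshold, certification constrains the experiment. Define
$$\mathcal I_S(\vartheta)_{kl}=\operatorname{tr}(\Sigma_W^{-1}\,\partial_kM\,S\,\partial_lM^\top),\qquad H(\vartheta)_{kl}=\operatorname{tr}(\Psi\,\partial_kK\,\Sigma_X\,\partial_lK^\top),$$
$$\kappa_N:=\sup_{\vartheta\in\mathcal B}\ \inf\big\{\operatorname{tr}(H(\vartheta)\mathcal I_S(\vartheta)^{-1}):\ S\in\mathcal S_\sigma(\vartheta)\text{ and }S\text{ $N$-certifies }K(\vartheta)\big\}.$$
For singular $\mathcal I_S$, the trace means $\lim_{\delta\downarrow0}\operatorname{tr}(H(\mathcal I_S+\delta I)^{-1})$. The inner problem is convex. Dropping the certification constraint defines $\kappa_\infty$.

For a fixed horizon, define $\kappa^{(T)}$ like $\kappa_\infty$, with two changes. Replace $\Sigma_X$ by $T^{-1}\sum_{t<T}\Sigma_t$. Replace $\mathcal S(\vartheta)$ by the matrices $T^{-1}\sum_{t=0}^{T-2}S_t$ with
$$S_t\succeq0,\qquad(S_0)_{xx}=0,\qquad(S_{t+1})_{xx}=MS_tM^\top+\Sigma_W.\tag{8}$$

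**Theorem 2.2.** *Part 1 holds under Assumption 1, and parts 2–4 hold under Assumptions 1 and 2.*

1. *For every fixed $N$, $\lim_{T\to\infty}\mathcal{EC}^{\mathsf{lin}}_{N,T}=\Phi_N$. The threshold $N_\star$ is finite, and $\Phi_N>0$ if and only if $N<N_\star$.*
2. *For every fixed $N>N_\star$,*
$$\lim_{T\to\infty}NT\,\mathcal{EC}^{\mathsf{lin}}_{N,T}=\kappa_N,\qquad\kappa_\infty\le\kappa_N\le\frac{N}{N-N_\star}\kappa_\infty<\infty.$$
3. *For every fixed $N$, $\lim_{T\to\infty}NT\,\mathcal{EC}^{\mathsf{all}}_{N,T}=\kappa_\infty$.*
4. *Let $N\to\infty$. Both $NT\,\mathcal{EC}^{\mathsf{lin}}_{N,T}$ and $NT\,\mathcal{EC}^{\mathsf{all}}_{N,T}$ converge to $\kappa^{(T)}$ if $T\ge3$ is fixed, and to $\kappa_\infty$ if $T\to\infty$ at any speed.*

The proof is in Appendix A. Up to subsequences, these cases cover every way in which $NT\to\infty$ with $T\ge3$. The one exception is the rate at $N=N_\star$, where we prove only convergence to zero. The matching learners show that the lower bounds are exact; we make no claim about their computational cost.

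## 3 Consequences of the Lower Bound

We now evaluate the bounds for systems with uncertain actuators. Appendix B contains the proofs.

### 3.1 Dependence on the Gain Margin

Let $A$ be known and stable, let $B(\vartheta)=\vartheta b$ for a unit vector $b$, and take $F=0$ and $\Sigma_W=I$. Then $D_S=\frac12(\vartheta'-\vartheta)^2\operatorname{pow}(S)$, so
$$N_\star=\frac4{\sigma^2}\sup_{\vartheta\ne\vartheta'}\frac{\log\max\{1,\rho(A+\vartheta'bK(\vartheta))\}}{(\vartheta'-\vartheta)^2}.$$
The threshold is positive exactly when some optimal regulator makes another system in the ball exponentially unstable. It is then inversely proportional to the exploration power.

### 3.2 Exponential Lower Bounds

Lee et al. (2023) consider the $d$-dimensional chain in which $A$ has $\beta\in(0,1)$ on the diagonal, $2$ on the superdiagonal and zeros elsewhere, with $Q=\Sigma_W=I$, $R=1$ and $F=0$. They perturb the input matrix along $B(\vartheta)=\vartheta e_d$ at $\theta=1$, and obtain the asymptotic lower bound $\beta^24^{d-2}/(256\sigma^2NT)$. For this one-parameter family, Theorem 2.1 gives a bound that does not decay with $T$.

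**Proposition 3.1.** *Suppose that $20d(1+\beta)^{-d}\le\min\{\varepsilon,1\}$ and*
$$N\le\frac{(1+\beta)^{2d}}{800\,d^3\sigma^2}.$$
*Then $\mathcal{EC}^{\mathsf{lin}}_{N,T}\ge4^{d-3}/d$ for every $T\ge2d^2$.*

Every system in this family is open-loop stable, and the single unknown number may be known in advance to exponential accuracy. By Theorem 2.2, nonlinear feedback achieves excess cost $O(1/T)$ on the same family from one experiment.

### 3.3 The Price of Certification

The best experiment for estimating the optimal gain need not certify it. The resulting loss can be arbitrarily large.

**Proposition 3.2.** *There is a family with $d_x=d_u=2$ satisfying Assumptions 1 and 2, and there are constants $\nu_0,c_0>0$, such that for all $\sigma>0$,*
$$N_\star=\frac{\nu_0}{\sigma^2}\qquad\text{and}\qquad\kappa_N\ge c_0\,\frac N{N-N_\star}\,\kappa_\infty>0\quad\text{for all }N>N_\star.$$

For this family the excess cost scales as $1/((N-N_\star)T)$. In effect, $N_\star$ experiments are spent on ruling out instability.

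## 4 Conclusion

We determined the limiting minimax excess cost of offline LQR under an energy budget. A linear learner must estimate the optimal gain, and must also reject each system that this gain would destabilize at a rate matching the instability. The second requirement produces a threshold, a positive limit below it, and a constrained design problem above it. The rate at $N=N_\star$, explicit finite-sample upper bounds and the partially observed case remain open.

## References

- A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar (2018). Online linear quadratic control. *ICML*.
- T. Fujinami, B. D. Lee, N. Matni, G. J. Pappas (2025). Domain randomization is sample efficient for linear quadratic control. arXiv:2502.12310.
- R. D. Gill, B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- T. L. Graves, T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
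- J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, H. Hjalmarsson (2026). Fundamental limitations of data-driven control: a statistical decision perspective. arXiv:2608.01098.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Y. Jedra, A. Proutiere (2019). Sample complexity lower bounds for linear system identification. *IEEE CDC*.
- B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni (2023). The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637.
- B. D. Lee, A. Tsiamis, N. Matni, M. Morari, J. Lygeros (2026). The fragility of learning LQG controllers. arXiv:2604.24442.
- Y. Lu, Y. Mo (2022). Ensuring the safety of uncertified linear state-feedback controllers via switching. arXiv:2205.08817.
- A. Sahai, S. Mitter (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Inf. Theory* 52.
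- A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas (2022). Learning to control linear systems can be hard. *COLT*.
- B. Van Parys, P. Mohajerin Esfahani, D. Kuhn (2021). From data to decisions: distributionally robust optimization is optimal. *Management Science* 67.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2021). Task-optimal exploration in linear dynamical systems. arXiv:2102.05214.
- L. Wasserman, A. Ramdas, S. Balakrishnan (2020). Universal inference. *PNAS* 117.
- X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier (2023). On the hardness of learning to stabilize linear systems. arXiv:2311.11151.
- I. Ziemann, H. Sandberg (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

## A Proofs from Section 2: Excess Cost Lower Bound

This appendix proves Theorem 2.2. At a given $\vartheta$, define
$$S_F=\operatorname{diag}\Big(\sum_{k\ge0}A_F^k\Sigma_W(A_F^k)^\top,\,0\Big),\qquad S^\circ=\operatorname{diag}(\Gamma,I),\qquad\Gamma=\sum_{k\ge0}A_F^kBB^\top(A_F^k)^\top.$$
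The design $S_F\in\mathcal S(\vartheta)$ has zero power. If $S\in\mathcal S(\vartheta)$ and $\delta>0$, then $S+\delta S^\circ$ belongs to $\mathcal S(\vartheta)$ and has power $\operatorname{pow}(S)+\delta d_u$. It is positive definite because $S_{xx}\succeq\Sigma_W$.

An arbitrarily small amount of extra power makes a certificate strict, even without controllability.

**Lemma A.1.** *Let $\nu,\delta>0$. Suppose that $K$ stabilizes the system $\vartheta$ and that $S$ $\nu$-certifies $K$ at $\vartheta$. Put $\tilde S=S+\delta S^\circ$. There is $\eta>0$ such that, whenever $\|\tilde K-K\|\le\eta$ and $\vartheta'\in\mathcal B$,*
$$\rho(A(\vartheta')+B(\vartheta')\tilde K)\le1-\eta\qquad\text{or}\qquad D_{\tilde S}(\vartheta,\vartheta')\ge g(\tilde K,\vartheta')/\nu+\eta.\tag{9}$$

*Proof.* Primes denote evaluation at $\vartheta'$. Suppose that $D_{S^\circ}(\vartheta,\vartheta')=0$. Then $B'=B$, and $A_F'$ agrees with $A_F$ on $\mathcal V=\operatorname{im}\Gamma$. This subspace is $A_F$-invariant and contains $\operatorname{im}B$.

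Hence $A'+B'K=A_F'+B(K-F)$ preserves $\mathcal V$ and agrees there with the stable matrix $A+BK$. On the quotient by $\mathcal V$, it induces the same map as the stable matrix $A_F'$. It is therefore stable.

It follows that the continuous function
$$\vartheta'\mapsto\max\{1-\rho(A'+B'K),\ D_{\tilde S}(\vartheta,\vartheta')-g(K,\vartheta')/\nu\}$$
is positive on all of $\mathcal B$. Compactness and uniform continuity in $K$ give (9). ∎

### A.1 Properties of the constants

The design $S_F+(\sigma^2/d_u)S^\circ$ is within budget and uniformly positive definite. For this design, $D_S\ge\|M'-M\|^2/C$. The function $g(K(\vartheta),\vartheta')$ is bounded, and it vanishes when $\|M'-M\|$ is below a uniform radius. Hence $N_\star<\infty$. The same argument shows that any positive definite design $\nu$-certifies $K(\vartheta)$ for some finite $\nu$. Under Assumption 2, this design also shows that $\kappa_\infty<\infty$.

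If $N\ge N_\star$, every $K(\vartheta)$ is $N$-certified within budget, so $\Phi_N=0$. Conversely, suppose that $\varphi_N(\vartheta)=0$, and take feasible random pairs $(K_k,S_k)$ with $\mathbf E\,c(K_k,\vartheta)\to0$. By (3), $K_k\to K(\vartheta)$ in probability. Along a subsequence, $\mathbf ES_k\to S\in\mathcal S_\sigma(\vartheta)$. Linearity of $D$ in $S$ and Fatou's lemma give
$$ND_S(\vartheta,\vartheta')\ge\liminf_k\mathbf E\,g(K_k,\vartheta')\ge g(K(\vartheta),\vartheta')$$
for every $\vartheta'$. Thus $\Phi_N=0$ implies $N\ge N_\star$.

Finally, let $N>N_\star$, and let $S_\star\in\mathcal S_\sigma(\vartheta)$ $N_\star$-certify $K(\vartheta)$. For every $S\in\mathcal S_\sigma(\vartheta)$, the design
$$(N_\star/N)S_\star+(1-N_\star/N)S\tag{10}$$
$N$-certifies $K(\vartheta)$ and dominates $(1-N_\star/N)S$. This gives the upper bound on $\kappa_N$. The bound $\kappa_N\ge\kappa_\infty$ is immediate.

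### A.2 The lower bound in part 1

Take a subsequence of horizons attaining the limit inferior, and learners within $1/T$ of optimal. Their worst-case excess costs are bounded, since $F$ is an available gain.

Fix $\vartheta$ and work under $\mathbf P_\vartheta$. By (3) and Lemma 2.2, the pairs $(\hat K,\hat S)$ are tight. Pass to a subsequence on which they converge in law to $(K,S)$. Then $\mathbf E\operatorname{pow}(S)\le\sigma^2$. Orthogonality of martingale differences gives
$$\mathbf E\|\hat\Xi\|_F^2=\operatorname{tr}(\Sigma_W)\operatorname{tr}(\bar S(\vartheta))/n\to0.$$
By (6) and the law of large numbers, $S$ satisfies (5) almost surely.

Fix $\vartheta'\in\mathcal B$ and $\eta,r>0$, and consider the event
$$\mathcal A=\big\{ND_{\hat S}(\vartheta,\vartheta')+2\eta<g(\hat K,\vartheta')<r\big\}\cap\big\{N|\operatorname{tr}(\Sigma_W^{-1}(M'-M)\hat\Xi^\top)|\le\eta\big\}.$$
Lemma 2.1 and (4) give
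$$\mathsf{EC}_T(\vartheta')\ge\mathbf E_\vartheta\Big[\mathbf 1_{\mathcal A}\,c_T(\hat K,\vartheta')\frac{d\mathbf P_{\vartheta'}}{d\mathbf P_\vartheta}\Big]\ge\frac qTe^{T\eta-2r}\,\mathbf P_\vartheta(\mathcal A).$$
Hence $\mathbf P_\vartheta(\mathcal A)\to0$. The second event defining $\mathcal A$ has probability tending to one, and the first is an open condition on $(\hat K,\hat S)$. By the portmanteau theorem, $(K,S)$ satisfies that condition with probability zero.

Let $\eta\downarrow0$ and $r\uparrow\infty$, and let $\vartheta'$ range over a countable dense set. By continuity, $S^+$ almost surely $N$-certifies $K$. Thus $\mathbf E\,c(K,\vartheta)\ge\varphi_N(\vartheta)$.

For each fixed $T_0$, monotonicity in $T$ and continuity in $K$ give $\liminf\mathsf{EC}_T(\vartheta)\ge\mathbf E\,c_{T_0}(K,\vartheta)$. Let $T_0\to\infty$, and then take the supremum over $\vartheta$. ∎

### A.3 The lower bounds in parts 2–4

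Consider learners whose worst-case excess costs $\mathsf r_n$ satisfy $n\mathsf r_n\to v<\infty$ along a subsequence. Fix $\vartheta_0\in\mathcal B$. It suffices to bound $v$ below by the relevant inner infimum at $\vartheta_0$.

**The prior and the limiting design.** Let $\xi$ have a smooth density supported in the unit ball, with finite Fisher information matrix $J\succ0$. For fixed $h>0$, put $\Theta=\vartheta_n+h\xi/\sqrt n$. Here $\vartheta_n\to\vartheta_0$ is chosen so that $\Theta\in\mathcal B$.

Along a further subsequence, $\mathbf E\bar S(\Theta)$ converges. Its limit has power at most $\sigma^2$ and satisfies (5) at $\vartheta_0$. It is therefore dominated by some $S_h\in\mathcal S_\sigma(\vartheta_0)$.

If $T$ is fixed, the second moments of $Z$ at each time, averaged over experiments, are bounded and satisfy (8). In that case we take $S_h$ to be the limit itself, which is a feasible finite-horizon design.

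In part 2, $S_h$ also $N$-certifies $K(\vartheta_0)$. To see this, let $0<\gamma<g(K(\vartheta_0),\vartheta')$. By (3) and continuity, the hypothesis of Theorem 2.1 holds with a single $a>0$ for all $\vartheta$ near $\vartheta_0$ and all large $T$. Average (7) over $\Theta$, divide by $T$, and pass to the limit. This gives $ND_{S_h}(\vartheta_0,\vartheta')\ge\gamma$.

**Replacing the evaluation state.** Write $\Psi_0=\Psi(\vartheta_0)$. For each $x$, all possible values of $K(\Theta)x$ lie in a $\Psi_0$-ball of radius $Ch\|x\|/\sqrt n$ about $K(\vartheta_n)x$. Let $\bar\pi(x)$ be the $\Psi_0$-projection of $\pi(x)$ onto this ball. For $r>0$, the random function
$$f(x)=n\|\bar\pi(x)-K(\Theta)x\|_{\Psi_0}^2\mathbf 1\{\|x\|\le r\}$$
is bounded by $Ch^2r^2$. Projection does not increase the distance to $K(\Theta)x$, so
$$n\mathsf r_n\ge(1-o(1))\frac1T\sum_{t<T}\mathbf Ef(X_t).$$

Let $X_t^\star$ be the optimally controlled state driven by the same evaluation noise. Then
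$$X_t-X_t^\star=\sum_{k<t}A_{cl}^{t-1-k}B\,(U_k-K(\Theta)X_k).$$
Young's convolution inequality gives $T^{-1}\sum_{t<T}\mathbf E\|X_t-X_t^\star\|^2\le C\mathsf r_n\to0$.

For $t\ge1$, condition on $\Theta$, the learned policy and $W_0,\dots,W_{t-2}$. The states $X_t$ and $X_t^\star$ are then Gaussian with covariance $\Sigma_W$, and their means differ by $X_t-X_t^\star$. Their conditional laws are within $C\|X_t-X_t^\star\|$ in total variation. Since $f$ is bounded, replacing $X_t$ by $X_t^\star$ changes the average above by $o(1)$.

Given $\Theta$ and the policy, $X_t^\star\sim\mathcal N(0,\Sigma_t(\Theta))$. The time average of these laws converges in total variation, uniformly over the support of the prior, to a law $\mu$. If $T\to\infty$, then $\mu=\mathcal N(0,\Sigma_X(\vartheta_0))$. If $T$ is fixed, then $\mu=T^{-1}\sum_{t<T}\mathcal N(0,\Sigma_t(\vartheta_0))$. Therefore
$$v\ge\liminf\int\mathbf Ef(x)\,\mu(dx).\tag{11}$$

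**Van Trees' inequality.** The score of the data is a martingale sum with covariance $n\mathcal I_{\bar S(\vartheta)}(\vartheta)$. Hence the gradient $\mathsf s$ in $\vartheta$ of the joint log-density of parameter and data has covariance
$$V_n=n\big(\mathbf E\,\mathcal I_{\bar S(\Theta)}(\Theta)+J/h^2\big).$$
Fix $x$, and put $\psi(\vartheta)=\Psi_0^{1/2}K(\vartheta)x$ and $\hat\psi=\Psi_0^{1/2}\bar\pi(x)$. Both are bounded. Integration by parts in $\vartheta$ gives $\mathbf E[(\hat\psi-\psi(\Theta))\mathsf s^\top]=\mathbf E\,\partial\psi(\Theta)$, where $\partial\psi$ is the Jacobian. The matrix Cauchy–Schwarz inequality then gives
$$\mathbf E\|\hat\psi-\psi(\Theta)\|^2\ge\operatorname{tr}\big((\mathbf E\,\partial\psi)V_n^{-1}(\mathbf E\,\partial\psi)^\top\big).$$
Insert this in (11), apply Fatou's lemma, and let $r\to\infty$. We obtain
$$v\ge\operatorname{tr}\big(H(\vartheta_0)(\mathcal I_{S_h}(\vartheta_0)+J/h^2)^{-1}\big),$$
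with the finite-horizon $H$ when $T$ is fixed.

The feasible set is compact, so $S_h$ converges to a feasible $S$ along some sequence $h\to\infty$. For each $\delta>0$, eventually $\mathcal I_{S_h}+J/h^2\preceq\mathcal I_S+\delta I$. Thus $v\ge\operatorname{tr}(H\mathcal I_S^{-1})$. ∎

### A.4 The upper bounds

Fix $\iota>0$. The *target* is the limit claimed in the part under consideration. We first let $T\to\infty$, and treat fixed $T$ in Step 7.

**Step 1: local plans.** To each $\vartheta_0\in\mathcal B$ we assign finitely many triples $(p_i,K_i,S_i)$ of probabilities, gains and designs. They satisfy $S_i\succ0$ and $\sum_ip_i\operatorname{pow}(S_i)<\sigma^2$, and their objective is at most the target plus $\iota$.

- In part 1, the objective is $\sum_ip_ic(K_i,\vartheta_0)$. Start from a nearly optimal law for $\varphi_N(\vartheta_0)$. It may be taken finitely supported, because the mean of the integrable vector $(c,\operatorname{pow})\in\mathbb R^2$ is a finite convex combination of its values. Mix in $(F,S_F)$ with small weight to make the budget strict. Every gain has finite cost, so it stabilizes $\vartheta_0$ by Lemma 2.1. Apply Lemma A.1 with $\nu=N$ and small $\delta$.
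- In part 2, there is one triple, with gain $K(\vartheta_0)$ and objective $\operatorname{tr}(H\mathcal I_S^{-1})$. Start from a nearly optimal design. Mix in, with small weight, the design (10) with $S=S_F$. This preserves certification and makes the budget strict. Apply Lemma A.1 with $\nu=N$ and small $\delta$.
- In parts 3 and 4, use the same gain and objective. Mix a nearly optimal unconstrained design with $S_F$, and add a small multiple of $S^\circ$. By Section A.1, the result $\nu$-certifies $K(\vartheta_0)$ for some finite $\nu>0$. Apply Lemma A.1 with this $\nu$ and small $\delta$.

Each plan now satisfies (9) for some $\eta>0$. Choose energy caps $s_i>\operatorname{pow}(S_i)$ with $\sum_ip_is_i<\sigma^2$.

A design $S\succ0$ is implemented by
$$\tilde U=LX+\omega,\qquad L=S_{ux}S_{xx}^{-1},\qquad\omega\sim\mathcal N(0,\Omega),\qquad\Omega=S_{uu}-LS_{xx}L^\top,\tag{12}$$
with independent draws of $\omega$. At $\vartheta_0$,
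$$S_{xx}=(A_F+BL)S_{xx}(A_F+BL)^\top+B\Omega B^\top+\Sigma_W.$$
Thus $A_F+BL$ is stable, and $S$ is the stationary covariance of $Z$. Under nearby systems, the same rule has a stationary covariance $S(\vartheta)$ that depends continuously on $M(\vartheta)$.

Choose $r>0$ such that the following hold for every $\vartheta\in\mathcal B$ with $\|M(\vartheta)-M(\vartheta_0)\|\le3r$:

(a) Each rule is stable, $S_i(\vartheta)\succ0$, and $\operatorname{pow}(S_i(\vartheta))<s_i$.

(b) For all $\vartheta'\in\mathcal B$, $\ D_{S_i(\vartheta)}(\vartheta,\vartheta')-D_{S_i(\vartheta)}(\vartheta,\vartheta_0)\ge D_{S_i}(\vartheta_0,\vartheta')-\eta/4$.

(c) The objective, evaluated at $\vartheta$ with designs $S_i(\vartheta)$, is at most the target plus $2\iota$. Also $\|K(\vartheta)-K(\vartheta_0)\|\le\eta/2$.

Continuity permits this choice. In part 1 everything depends on $\vartheta$ only through $M(\vartheta)$, and in the other parts $M$ has a continuous inverse.

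Cover $M(\mathcal B)$ by finitely many balls with centers $M(\vartheta_j)$ and the corresponding radii $r_j$, and index their plans by $j$. Call $j$ *valid* for $\vartheta$ if $\|M(\vartheta)-M(\vartheta_j)\|\le3r_j$. In part 4, $N\ge\max_j\nu_j$ eventually.

**Step 2: the experiment.** For the first $\tau=\lceil n^{3/4}\rceil$ transitions, use independent inputs $\tilde U\sim\mathcal N(0,I)$. Let $\tilde M$ be the least-squares estimate of $M$ from this pilot phase. Let $\hat\jmath$ be the first index with $\|\tilde M-M(\vartheta_j)\|\le2r_j$, or $1$ if there is none.

Draw $i$ with probabilities $p_{\hat\jmath i}$, and apply (12) for $S_{\hat\jmath i}$ to the remaining transitions. If an input would take the energy of this second phase above $ns_{\hat\jmath i}$, use $\tilde U=0$ from that point on. The last exploratory input of each experiment is zero. Under every parameter, the expected energy is at most $\tau d_u+n\max_j\sum_ip_{ji}s_{ji}$. Hence (1) holds for large $n$.

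**Step 3: a good event.** Fix the true $\vartheta$. All estimates below are uniform in it. For each valid $j$ and each $i$, consider the uncapped run that applies rule $(j,i)$ after the pilot, whatever the pilot's outcome, with the same noise. Let $\hat S_{ji}$ and $\hat\Xi_{ji}$ be its second-phase sums, still normalized by $n$.

In this run, $(Z_s,W_s)$ is a centered Gaussian sequence whose covariances decay geometrically in the lag. By Isserlis' formula, each entry of $\hat S_{ji}$ and $\hat\Xi_{ji}$ has variance $O(1/n)$. Each experiment contributes a bounded transient, so
$$\mathbf E\hat S_{ji}=S_{ji}(\vartheta)+O(1/T+\tau/n),\qquad\mathbf E\hat\Xi_{ji}=0.$$
A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_{L^8}\le C\|f\|_{L^2}$ with an absolute constant (Janson, 1997, Theorem 5.10). Deviations from these means larger than $n^{-1/4}$ therefore have probability $O(n^{-2})$.

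The same argument applies to the pilot sums normalized by $\tau$, whose mean Gram matrix is uniformly positive definite for $T\ge3$. It gives $\|\tilde M-M(\vartheta)\|\le\min_jr_j$ except with probability $O(\tau^{-4})$.

Thus there is an event $\mathcal G$ with $\mathbf P_\vartheta(\mathcal G^c)=O(n^{-2})$ on which $\hat\jmath$ is valid and
$$\hat S_{ji}=S_{ji}(\vartheta)+o(1),\qquad\hat\Xi_{ji}=o(1)\tag{13}$$
for all valid $j$ and all $i$, with deterministic error bounds. By (a), the cap is not reached on $\mathcal G$ for large $n$. The actual run then equals the selected uncapped run.

**Step 4: a candidate gain.** In part 1, take $\tilde K=K_{\hat\jmath i}$. Since $c_T\le c$, property (c) gives
$$\mathbf E[c_T(\tilde K,\vartheta)\mathbf 1_{\mathcal G}]\le\Phi_N+2\iota.\tag{14}$$

In parts 2–4, choose a slightly larger closed ball $\mathcal B^+$ on which Assumption 2 persists and $K(\cdot)$ is continuously differentiable. The map $M$ is bi-Lipschitz there. Let $\hat\vartheta$ be a measurable maximizer over $\mathcal B^+$ of the second-phase likelihood, and take $\tilde K=K(\hat\vartheta)$. We drop the index $i$.

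Work on $\mathcal G\cap\{\hat\jmath=j\}$. Comparing the likelihoods of $\hat\vartheta$ and $\vartheta$ through (4), and using $\hat S_j\succeq I/C$, gives $\|\hat\vartheta-\vartheta\|\le C\|\hat\Xi_j\|$. So $\hat\vartheta$ is interior, and for each $k$,
$$\operatorname{tr}\big(\Sigma_W^{-1}\partial_kM(\hat\vartheta)\,\hat S_j\,(M(\hat\vartheta)-M(\vartheta))^\top\big)=\operatorname{tr}\big(\Sigma_W^{-1}\partial_kM(\hat\vartheta)\,\hat\Xi_j^\top\big).$$
Put $\mathcal I_j=\mathcal I_{S_j(\vartheta)}(\vartheta)$ and $(\zeta_j)_k=\operatorname{tr}(\Sigma_W^{-1}\partial_kM(\vartheta)\hat\Xi_j^\top)$. By (13) and uniform continuity of the derivative,
$$\hat\vartheta-\vartheta=\mathcal I_j^{-1}\zeta_j+o(1)\|\hat\Xi_j\|.$$
The limiting cost $c(K,\vartheta)$ equals $\operatorname{tr}(\Psi(K-K(\vartheta))\Sigma^K(K-K(\vartheta))^\top)$, where the stationary covariance $\Sigma^K$ tends to $\Sigma_X$ as $K\to K(\vartheta)$. Therefore
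$$c_T(\tilde K,\vartheta)\le\|\mathcal I_j^{-1}\zeta_j\|_{H(\vartheta)}^2+o(1)\|\hat\Xi_j\|^2.\tag{15}$$
The event $\{\hat\jmath=j\}$ is determined by the pilot, and $\zeta_j$ is a sum of later martingale differences. Since $\hat S_j-S_j(\vartheta)\to0$ in $L^1$,
$$n\mathbf E[\mathbf 1\{\hat\jmath=j\}\zeta_j\zeta_j^\top]=\mathbf E[\mathbf 1\{\hat\jmath=j\}\mathcal I_{\hat S_j}(\vartheta)]=\mathbf P(\hat\jmath=j)\,\mathcal I_j+o(1).$$
Sum over valid $j$, and use (c) and $\mathbf E\|\hat\Xi_j\|^2=O(1/n)$. This gives
$$n\mathbf E[c_T(\tilde K,\vartheta)\mathbf 1_{\mathcal G}]\le\text{target}+2\iota+o(1).\tag{16}$$

**Step 5: testing the candidate (parts 1, 2 and 4).** It remains to control the cost outside $\mathcal G$. Let $\phi$ be the $\mathcal N(0,\Sigma_W)$ density, and define
$$\Lambda(\vartheta')=\prod_{s>\tau}\frac{\phi(X_s^+-M(\vartheta_{\hat\jmath})Z_s)}{\phi(X_s^+-M(\vartheta')Z_s)}.$$
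Successive conditioning gives $\mathbf E_{\vartheta'}\Lambda(\vartheta')=1$. Fix a constant $C_0\ge\max_{\vartheta'}c(F,\vartheta')$, to be enlarged below. The learner outputs $\hat K=\tilde K$ if
$$c_T(\tilde K,\vartheta')\le C_0+n^{-2}\Lambda(\vartheta')\qquad\text{for all }\vartheta'\in\mathcal B,\tag{17}$$
and outputs $\hat K=F$ otherwise. In either case $c_T(\hat K,\vartheta)\le C_0+n^{-2}\Lambda(\vartheta)$. Hence
$$\mathbf E_\vartheta[c_T(\hat K,\vartheta)\mathbf 1_{\mathcal G^c}]\le C_0\mathbf P_\vartheta(\mathcal G^c)+n^{-2}=O(n^{-2}).\tag{18}$$

We claim that (17) holds on $\mathcal G$ for large $n$. Write $j=\hat\jmath$. On $\mathcal G$ we have $\|\tilde K-K_{ji}\|\le\eta_j$, so (9) applies at $\vartheta_j$ to each $\vartheta'$. We use the bound $\|Y^k\|\le C_\delta(\rho(Y)+\delta)^k$, valid for each $\delta>0$ uniformly over bounded sets of matrices $Y$. It follows by diagonally rescaling a Schur form.

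In the first case of (9), this bound gives $c_T(\tilde K,\vartheta')\le C_0$ once $C_0$ is large enough. In the second case, it gives $c_T(\tilde K,\vartheta')\le Ce^{Tg(\tilde K,\vartheta')+T\eta_j/4}$. Meanwhile, applying (4) twice to the second phase, and then using (13), (b) and $N\ge\nu_j$,
$$\begin{aligned}\log\Lambda(\vartheta')&=n\big(D_{S_{ji}(\vartheta)}(\vartheta,\vartheta')-D_{S_{ji}(\vartheta)}(\vartheta,\vartheta_j)+o(1)\big)\\&\ge n\big(D_{S_{ji}}(\vartheta_j,\vartheta')-\eta_j/2\big)\ \ge\ Tg(\tilde K,\vartheta')+n\eta_j/2.\end{aligned}$$
Since $n\ge T$, the claim follows. Combining (18) with (14) or (16), and letting $\iota\downarrow0$, proves the upper bounds for linear laws. In part 4, also use $\mathcal{EC}^{\mathsf{all}}\le\mathcal{EC}^{\mathsf{lin}}$.

**Step 6: nonlinear feedback (part 3).** Omit the test. Deploy $\pi(x)=\tilde Kx$ when $\|x\|\le\log T$, and $\pi(x)=Fx$ otherwise.

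The candidate is always bounded, so the closed loop is the stable system $A_F$ with an extra input of norm at most $C\log T$. Given any data, $\mathbf E\|X_t\|^4\le C\log^4T$. The event $\mathcal G^c$ therefore contributes $O(n^{-2}\log^2T)$ to the excess cost.

On $\mathcal G$, the gain $\tilde K$ is uniformly stabilizing. The Gaussian rollout under $\tilde K$ leaves the ball of radius $\log T$ with probability at most $CTe^{-(\log T)^2/C}$. Unless it does, it coincides with the rollout under $\pi$. By Cauchy–Schwarz, the excess cost of $\pi$ is at most $c_T(\tilde K,\vartheta)+o(1/T)$. Since $N$ is fixed, (16) completes the proof.

**Step 7: fixed $T\ge3$ (part 4).** Mix a nearly optimal design (8) with the white-noise design of input covariance $\sigma^2I/(2d_u)$, giving the latter a small weight. The result is positive definite and strictly within budget. Implement it by applying (12) to each $S_t$, with $L_0=0$.

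Let $S(\vartheta)$ now denote $\mathbf E_\vartheta[T^{-1}\sum_{t\le T-2}Z_tZ_t^\top]$ for one experiment. It is continuous in $\vartheta$, so the finite cover can be chosen as before, retaining only the conditions on positivity, power and the objective.

Steps 2–4 apply with two changes. In Step 3, complete second-phase experiments of an uncapped run are independent and identically distributed, and the bias is $O(\tau/n)$. In Step 4, expanding (2) directly gives (15) with the finite-horizon $H$. Output $\tilde K$ without a test. For fixed $T$, the cost $c_T$ is bounded on $K(\mathcal B^+)\times\mathcal B$, so $\mathcal G^c$ contributes $O(n^{-2})$. ∎

## B Proofs from Section 3

### B.1 Proof of Proposition 3.1

Put $\delta=20d(1+\beta)^{-d}$. The condition $\delta\le1$ forces $d\ge8$. We apply Theorem 2.1 with
$$\vartheta=1,\qquad\vartheta'=1+\delta,\qquad a=\frac{4^{d-1}}{8d},\qquad\gamma=\frac2d,\qquad q=1,\qquad\bar D=\frac{\sigma^2\delta^2}2.$$
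Let $p_K(z)=\det(zI-A-e_dK)$ and $p_\star=p_{K(1)}$. Write $\|p\|_2$ for the Euclidean norm of the coefficients of $p$.

**The optimal closed loop.** The standard LQR return-difference identity states that, on $|z|=1$,
$$\Psi\,|1-K(1)(zI-A)^{-1}e_d|^2=1+\|(zI-A)^{-1}e_d\|^2.$$
Multiplying by $|z-\beta|^{2d}$ gives
$$\Psi|p_\star(z)|^2=|z-\beta|^{2d}+\sum_{k=0}^{d-1}4^k|z-\beta|^{2(d-1-k)}\in[4^{d-1},(d+4)4^{d-1}].$$
Since $p_\star$ is monic with all roots inside the unit circle, $\log|p_\star|$ has mean zero on the circle. Hence $\Psi\ge4^{d-1}$. Parseval's identity then gives $\|p_\star\|_2^2\le d+4$.

**Every good gain destabilizes the alternative.** Suppose that $c_T(K,1)<a$, and put $f_k=(K-K(1))(A+e_dK)^ke_d$. By (2) and $T\ge2d$,
$$c_T(K,1)\ge\tfrac12\Psi\sum_{k<d}f_k^2.$$
Thus $\sum_{k<d}f_k^2<1/(4d)$, and so $\sum_{k<d}|f_k|<1/2$.

For large $|z|$, the matrix determinant lemma gives
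$$p_\star(z)=p_K(z)\Big(1+\sum_{k\ge0}f_kz^{-k-1}\Big).$$
Only $f_0,\dots,f_{d-1}$ contribute to the nonnegative powers of $z$. Young's inequality therefore gives $\|p_\star-p_K\|_2\le\frac12\|p_K\|_2$, whence $\|p_K\|_2\le2\sqrt{d+4}$. With $r=e^{1/d}$,
$$|p_K(-r)|\le r^d\sqrt{d+1}\,\|p_K\|_2\le e(2d+5).$$

Under $\vartheta'$, the closed-loop characteristic polynomial is the monic polynomial $\tilde p(z)=(1+\delta)p_K(z)-\delta(z-\beta)^d$. It satisfies
$$(-1)^d\tilde p(-r)\le2e(2d+5)-\delta(1+\beta)^d=2e(2d+5)-20d<0.$$
So $\tilde p$ has a real root below $-r$, and $g(K,\vartheta')\ge2/d$.

**Evaluating the bound.** Put $y=T/d$, so that $y\ge2d\ge16$. Then
$$\ell=2y-\frac4d-d\log4-\log y+\log32\ \ge\ y+\big((1-\log2)y-\log y\big)\ \ge\ y.$$
Consequently,
$$\frac{NT\bar D+\log2}\ell\le\frac{Nd\sigma^2\delta^2}2+\frac{\log2}{16}\le\frac14+\frac{\log2}{16}<\frac12.$$
Theorem 2.1 gives $\mathcal{EC}^{\mathsf{lin}}_{N,T}\ge a/2=4^{d-3}/d$. ∎

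### B.2 Proof of Proposition 3.2

Take $A=\frac34I_2$, $B(\vartheta)=\operatorname{diag}(\vartheta_1,\vartheta_2)$, $Q=R=\Sigma_W=I_2$ and $F=0$. Each coordinate is a scalar problem with optimal gain
$$k(b)=-\frac34\,\frac{bP(b)}{1+b^2P(b)},\qquad P(b)\ge1.$$
This gain is nonzero for $b>0$ and tends to zero as $b\to\infty$. Hence $\frac{dk}{db}(b_0)\ne0$ for some $b_0\ge3$. Let $\mathcal B$ be the unit ball centered at $(0,b_0)$.

Let $s_1,s_2$ be the diagonal entries of $S_{uu}$. Every nonnegative pair with $s_1+s_2\le\sigma^2$ is feasible, and
$$D_S=\tfrac12\sum_is_i(\vartheta_i'-\vartheta_i)^2,\qquad\mathcal I_S=\operatorname{diag}(s_1,s_2),\qquad H=\operatorname{diag}(h(\vartheta_1),h(\vartheta_2)),$$
where $h$ is continuous and $h(b_0)>0$.

On $\mathcal B$ we have $\vartheta_2'/\vartheta_2\in[\frac12,2]$, so $|\frac34+\vartheta_2'k(\vartheta_2)|\le\frac34$. Thus $g(K(\vartheta),\vartheta')$ is a function $g_1(\vartheta_1,\vartheta_1')$ of the first coordinates alone. It vanishes near the diagonal. It is positive at $(1,-1)$, because $\frac34-k(1)\ge\frac98$. Therefore
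$$\nu_0:=\max_{b,b'\in[-1,1]}\frac{2g_1(b,b')}{(b'-b)^2}$$
is positive and is attained at some $(b_1,b_1')$.

The allocation $s_1=\sigma^2$ shows that $N_\star\le\nu_0/\sigma^2$. At $\vartheta=(b_1,b_0)$, the alternative $(b_1',b_0)$ forces every design that $\nu$-certifies $K(\vartheta)$ to satisfy $\nu s_1\ge\nu_0$. Hence $N_\star=\nu_0/\sigma^2$.

For $N>N_\star$, the same constraint leaves $s_2\le\sigma^2(1-N_\star/N)$. It follows that
$$\kappa_N\ge\frac{h(b_0)}{\sigma^2}\cdot\frac N{N-N_\star}.$$
Let $\bar h$ be the maximum of $h$ on $[-1,b_0+1]$. Splitting the power equally gives $\kappa_\infty\le4\bar h/\sigma^2$, while $\kappa_\infty\ge h(b_0)/\sigma^2>0$. The claim holds with $c_0=h(b_0)/(4\bar h)$. ∎
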